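# Sharp limits of time-invariant gradient averaging in stochastic recursive quadratic programming

Claude

*Autonomous unpublished manuscript*

Ruszczyński's stochastic recursive quadratic programming method averages gradient estimates by a first-order filter, which must not be too slow. We admit any stable time-invariant linear filter of finite order and unit static gain, and find the infimum of the noise gains that guarantee convergence to Kuhn–Tucker points. We assume boundedness, a constraint qualification, a Sard-type condition and the Kushner–Clark noise condition. The infimum is $\pi^2L/24$ for quadratic objectives with Hessian norm at most $L$. It is $4L/(3\pi)$ for objectives whose gradient is $L$-Lipschitz on the feasible set. Under Ruszczyński's regularity assumptions, with only his constraint curvature constant bounded by $L$, it is $L/2$, and no filter improves on those of first order.

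## 1. Introduction

We are concerned with the problem

$$\text{minimize } F(x)\quad\text{subject to}\quad g_i(x)\le 0,\ i=1,\dots,m_g,\qquad h_i(x)=0,\ i=1,\dots,m_h. \tag{1.1}$$

All functions are continuously differentiable on $R^n$. The constraints are known exactly, while $\nabla F$ is available only through noisy estimates $\xi^k$. Ruszczyński [11], extending the unconstrained method of [13], proposed to form the averages

$$z^{k+1}=z^k+a\tau_k(\xi^k-z^k) \tag{1.2}$$

and to use them in a recursive quadratic programming method with stepsizes $\tau_k$. He proved convergence when

$$a>\tfrac12\Big(C_\delta+\sqrt{C_\delta^2+C_0^2}\Big), \tag{1.3}$$

where $C_0$ is the Lipschitz constant of $\nabla F$ and $C_\delta$ measures the curvature of the constraints. A larger $a$ lets more noise through, so (1.3) limits the amount of averaging.

For a convex feasible set handled by projection, every $a>0$ works [12]. Recent methods with linearized constraints also use first-order averaging [2, 16], while filters of higher order appear in unconstrained optimization [6]. Frequency-domain analysis has given convergence certificates [5], optimal rates [17] and trade-offs between rate and noise amplification [7, 15] for unconstrained strongly convex problems. We know of no result that limits averaging over all filters in the presence of nonlinear constraints.

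Our aim is to find how much can be gained by replacing (1.2) with the best time-invariant linear filter. We measure a filter by its *noise gain* $\nu$: at a small stepsize $\tau$ it suppresses independent noise as well as the mean of $1/(\nu\tau)$ samples. For (1.2), $\nu=a/2$. Under the assumptions of section 2, the infimum of $\nu$ over the filters that guarantee convergence is as follows.

| What is known about the problem | Infimum of $\nu$ |
|---|---|
| $F$ is quadratic and $\Vert\nabla^2F\Vert\le L$ | $\pi^2L/24\approx0.4112L$ |
| $\nabla F$ is $L$-Lipschitz on the feasible set | $4L/(3\pi)\approx0.4244L$ |
| the regularity assumptions of [11] hold and $C_\delta\le L$ | $L/2$ |

First-order filters give $L/2$ in each row. Filters of higher order therefore help in the first two rows, but by less than 18%.

Below the first or the third bound, the method fails from almost every initial state on a problem in two variables. That problem satisfies the regularity assumptions of [11] and has a single Kuhn–Tucker point. The failure occurs with independent noise and also with no noise. The example for the second bound is of a weaker kind: it uses a chosen initial state and chosen errors that tend to zero.

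Section 2 sets up the algorithm and the problem classes. Section 3 solves three extremal problems for analytic functions, and section 4 gives sufficient conditions for convergence. Section 5 contains the examples and the main theorem. We write $\mathbb H=\{s:\operatorname{Re}s>0\}$ and $t_k=\tau_0+\dots+\tau_{k-1}$, and "wp1" means "with probability one".

## 2. The algorithm and the problem classes

Let $d(x,z)$ be the minimizer, and $\eta(x,z)$ the minimum, of $\langle z,d\rangle+\frac12|d|^2$ over

$$D(x)=\{d:\ g_i(x)+\langle\nabla g_i(x),d\rangle\le0,\ \ h_i(x)+\langle\nabla h_i(x),d\rangle=0\ \text{ for all } i\}.$$

Let $V(x)$ be the largest of the numbers $0$, $g_i(x)$, $|h_i(x)|$. The feasible set is $X=\{V=0\}$. For a fixed $\kappa>0$ put $X_\kappa=\{V\le\kappa\}$. The set of Kuhn–Tucker points of (1.1) is denoted by $X^*$.

A *filter* consists of a real $m\times m$ matrix $A$ whose eigenvalues have negative real parts, and vectors $b,c\in R^m$ such that

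$$K(s)=c^T(sI-A)^{-1}b\quad\text{satisfies}\quad K(0)=1.$$

The order $m$ is arbitrary. From $x^0\in X_\kappa$ and $Y^0\in R^{m\times n}$, with $\xi^k=\nabla F(x^k)+r^k$, the algorithm computes

$$Y^{k+1}=Y^k+\tau_k\big(AY^k+b(\xi^k)^T\big),\qquad z^{k+1}=(Y^{k+1})^Tc, \tag{2.1}$$

$$d^k=d(x^k,z^{k+1}),\qquad x^{k+1}=\begin{cases}x^k+\tau_kd^k&\text{if this point lies in }X_\kappa,\\ x^k&\text{otherwise.}\end{cases} \tag{2.2}$$

The method of [11] is the case $m=1$, $A=-a$, $b=a$, $c=1$.

With $w(t)=c^Te^{At}b$, the noise gain is

$$\nu=\int_0^\infty w(t)^2\,dt=\frac1\pi\int_0^\infty|K(i\omega)|^2\,d\omega .$$

To see its meaning, take a constant step $\tau$ and independent errors with covariance $\Sigma$. The noise that (2.1) passes to $z$ has stationary covariance $\tau^2\sum_j(c^T(I+\tau A)^jb)^2\,\Sigma$. This equals $(\nu+o(1))\tau\Sigma$ as $\tau\to0$.

We use the following assumptions.

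**(A1)** $X_\kappa$ is bounded. At each $x\in X_\kappa$ the gradients $\nabla h_i(x)$ are linearly independent, and some $d\in D(x)$ satisfies all the linearized inequalities strictly.

**(A2)** $F(X^*)$ has empty interior.

**(A3)** $\tau_k>0$, $\tau_k\to0$, $t_k\to\infty$, and for some $T>0$
$$\lim_{k\to\infty}\ \max_{l\ge k,\ t_l-t_k\le T}\Big|\sum_{i=k}^{l-1}\tau_ir^i\Big|=0 .$$

**(A4)** The gradients of $F$, $g_i$, $h_i$ are Lipschitz on $R^n$ with constants $C_0$, $C_i^g$, $C_i^h$. The sets $D(x)$, $x\in X_\kappa$, are uniformly bounded. At each of their points the active linearized constraints have linearly independent gradients.

Together, (A1), (A2) and (A4) are the conditions (H1)–(H5) of [11], with the sets $D(x)$ understood to be nonempty. Assumption (A3) is the condition of Kushner and Clark [4]. Apart from idle steps with $\tau_k=0$, it is (H6)–(H8) of [11] stated for one path.

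Under (A4), let $\lambda_i,\mu_i$ be the multipliers of the subproblem. The constant $C_\delta$ is the maximum of $\sum\lambda_iC_i^g+\sum|\mu_i|C_i^h$ over all $x\in X_\kappa$ and all $z$ within distance $\delta$ of $Z_\kappa=\operatorname{co}\nabla F(X_\kappa)$.

For $L>0$ we define three classes of problems, all satisfying (A1) and (A2):

- $\mathcal P_1(L)$: $F$ is quadratic and $\|\nabla^2F\|\le L$.
- $\mathcal P_2(L)$: $|\nabla F(x)-\nabla F(x')|\le L|x-x'|$ for $x,x'\in X$.
- $\mathcal P_3(L)$: (A4) holds and $C_\delta\le L$ for some $\delta>0$.

A filter is *convergent on a class* if the following hold for every problem in the class, every initial state and all sequences satisfying (A3):

1° every accumulation point of $\{x^k\}$ lies in $X^*$;

2° $z^k-\nabla F(x^k)\to0$;

3° $\{F(x^k)\}$ converges.

These are the conclusions of [11, Theorem 2]. For a convergent filter they hold wp1 whenever (A3) holds wp1.

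## 3. Properties of the transfer functions

Let $\mathcal K$ be the set of functions $K$ that are analytic in $\mathbb H$, continuous on its closure, real on the positive axis, and analytic at $0$ and $\infty$, with $K(0)=1$ and $K(\infty)=0$. It contains the transfer function of every filter. For $K\in\mathcal K$, define $\nu$ by the frequency integral above, and put

$$Q(s)=\frac{1-K(s)}s,\qquad \varrho(\omega)=\operatorname{Re}Q(i\omega)=-\frac{\operatorname{Im}K(i\omega)}\omega,\qquad w_0=\lim_{s\to\infty}sK(s).$$

We need two measures of the lag of a filter:

$$\Delta_1=\sup_\omega|\varrho(\omega)|,\qquad \Delta_2=\sup_\omega|Q(i\omega)|.$$

For (1.2) both are equal to $1/a$.

Let $G$ be bounded and analytic in $\mathbb H$, continuous on the closure, and real on the positive axis. Poisson's formula gives

$$G(s)=\frac2\pi\int_0^\infty\frac{s\operatorname{Re}G(i\omega)}{s^2+\omega^2}\,d\omega,\qquad s>0. \tag{3.1}$$

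The real parts of $Q$ and $K$ on the imaginary axis are $O(\omega^{-2})$. Apply (3.1) to each, multiply by $s$ and let $s\to\infty$. Since $|1-K|^2-1=|K|^2-2\operatorname{Re}K$, we obtain

$$\int_0^\infty\varrho\,d\omega=\frac\pi2,\qquad \nu=w_0+\frac1\pi\int_0^\infty\big(|1-K(i\omega)|^2-1\big)\,d\omega. \tag{3.2}$$

By Cauchy's theorem the integral of $K^2$ along the imaginary axis vanishes. The real and imaginary parts of $K$ thus contribute equally to $\nu$, and

$$\nu=\frac2\pi\int_0^\infty\omega^2\varrho(\omega)^2\,d\omega. \tag{3.3}$$

Lemmas 1 and 3 start by taking the square root of a function that omits a half-line. This device comes from Tannenbaum's solution of the gain margin problem [14].

**LEMMA 1.** *If a filter has $\nu<\pi^2L/24$, then for some real $\beta<L$ the function $s-\beta+LK(s)$ has a zero in $\mathbb H$.*

*Proof.* Suppose there is no such $\beta$. Put $\Psi=1-LQ$. Then $s\Psi(s)=s-L+LK(s)$ takes no negative value in $\mathbb H$. It is an open map, so it omits $0$ as well.

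Its principal square root $\Pi$ has positive real part, is real on the positive axis, and satisfies $\Pi(s)/s\to0$ as $s\to\infty$. By the Herglotz representation of positive harmonic functions, there is a measure $\sigma\ge0$ on $[0,\infty)$ with

$$\frac{\Pi(s)}s=\int\frac{\sigma(dt)}{s^2+t},\qquad s>0.$$

We square this formula using the classical product rule for Stieltjes transforms (see [3]), which rests on the identity

$$\frac1{(s^2+t)(s^2+t')}=\int_0^1\frac{d\theta}{(s^2+\theta t+(1-\theta)t')^2}.$$

Thus, for some measure $\tilde\sigma\ge0$,

$$\frac{\Psi(s)}s=\int\frac{\tilde\sigma(dt)}{(s^2+t)^2}.$$

Now let $J(\Omega)=\int_0^\Omega\operatorname{Re}\Psi(i\omega)\,d\omega$, so that $J(\Omega)=O(\Omega)$. Formula (3.1) and an integration by parts give

$$\frac{\Psi(s)}s=\frac2\pi\int_0^\infty\frac{J(\sqrt t)\,dt}{(s^2+t)^2}.$$

We have $(s^2+t)^{-2}=\int_0^\infty ye^{-s^2y}e^{-ty}dy$. Two applications of the uniqueness theorem for Laplace transforms therefore show that $\tilde\sigma(dt)=\frac2\pi J(\sqrt t)\,dt$. Hence $J\ge0$, and for every $\Omega>0$

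$$\int_0^\Omega(\Omega^2-\omega^2)(1-L\varrho)\,d\omega=\int_0^\Omega2\omega J(\omega)\,d\omega\ge0 .$$

Combine this with (3.2), (3.3) and the Cauchy–Schwarz inequality. Since $\int_0^\infty\min(\omega,\Omega^2/\omega)^2d\omega=\frac43\Omega^3$, we get

$$\frac\pi2\Omega^2=\int_0^\Omega(\Omega^2-\omega^2)\varrho\,d\omega+\int_0^\infty\min\Big(\omega,\frac{\Omega^2}\omega\Big)\,\omega\varrho\,d\omega\le\frac{2\Omega^3}{3L}+\Big(\frac{2\pi}3\Omega^3\nu\Big)^{1/2}.$$

For $\Omega=\pi L/4$ this yields $\nu\ge\pi\Omega/6=\pi^2L/24$, a contradiction. ∎

The next lemma rests on Bode's sensitivity integral [1].

**LEMMA 2.** *Every filter satisfies $\nu\Delta_2\ge4/(3\pi)$.*

*Proof.* Let $S=1-K$. The function $\log|S(i\omega)|$ is integrable, and by the Poisson–Jensen inequality

$$\log|S(s)|\le\frac2\pi\int_0^\infty\frac{s\log|S(i\omega)|}{s^2+\omega^2}\,d\omega,\qquad s>0 .$$

Multiplying by $s$ and letting $s\to\infty$ gives $w_0\ge-\frac1\pi\int_0^\infty\log|S(i\omega)|^2d\omega$.

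The function $\varphi(y)=y-1-\log y$ is nonnegative and decreases on $(0,1]$. Also $|S(i\omega)|\le\Delta_2\omega$. By (3.2),

$$\nu\ge\frac1\pi\int_0^\infty\varphi(|S(i\omega)|^2)\,d\omega\ge\frac1{\pi\Delta_2}\int_0^1(y^2-1-2\log y)\,dy=\frac4{3\pi\Delta_2}.\qquad∎$$

**LEMMA 3.** *If a filter has $\nu<\beta/2$, then for some $\alpha>\beta$ the function $s-\beta+\alpha K(s)$ has a zero in $\mathbb H$.*

*Proof.* Suppose there is no such $\alpha$. By Hurwitz's theorem there is no zero for $\alpha=\beta$ either. Hence $K(\beta)\ne0$, and $R=\beta K/(s-\beta+\beta K)$ is analytic in $\mathbb H$, with

$$R(\beta)=1,\qquad R'(\beta)=-\frac1{\beta K(\beta)}.$$

An equality $R(s)=-y<0$ would give a zero for $\alpha=\beta(1+1/y)$. So the nonconstant function $R$ omits $(-\infty,0]$, and $\sqrt R$ maps $\mathbb H$ into itself.

The Schwarz–Pick lemma gives $|R'(\beta)|/2\le1/\beta$, that is, $|K(\beta)|\ge\frac12$. But

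$$K(\beta)^2=\Big(\int_0^\infty w(t)e^{-\beta t}dt\Big)^2\le\frac\nu{2\beta}<\frac14.\qquad∎$$

We now construct filters that approach the constants of Lemmas 1 and 2.

**LEMMA 4.** *Let $\Delta>0$ and $\varepsilon>0$. There is a filter with $\Delta_1=\Delta$ and $\nu\Delta<\pi^2/24+\varepsilon$. There is also a filter with $\Delta_2=\Delta$ and $\nu\Delta<4/(3\pi)+\varepsilon$.*

*Proof.* *Part 1.* The function

$$K_1(s)=\frac12\Big[1-\frac\pi2s+\Big(s+\frac1s\Big)\arctan s\Big]=\frac12\Big[1+\frac\pi{2s}-\Big(s+\frac1s\Big)\arctan\frac1s\Big]$$

belongs to $\mathcal K$. It is continuous at $\pm i$ because $s+1/s$ vanishes there. The two expressions show that $-\operatorname{Im}K_1(i\omega)=\frac\pi4\min(\omega,1/\omega)$ for $\omega>0$. Thus $\Delta_1=\pi/4$ and, by (3.3), $\nu=\pi/6$. The product is $\pi^2/24$.

*Part 2.* Let $\operatorname{Ti}(s)=\int_0^su^{-1}\arctan u\,du$. Its series $\sum_{j\ge0}(-1)^js^{2j+1}/(2j+1)^2$ converges uniformly for $|s|\le1$ and is purely imaginary on $[-i,i]$. Differentiation shows that $\operatorname{Ti}(s)-\operatorname{Ti}(1/s)=\frac\pi2\log s$ in $\mathbb H$. Hence

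$$K_2(s)=1-s\exp\Big(-\frac2\pi\operatorname{Ti}(s)\Big)=1-\exp\Big(-\frac2\pi\operatorname{Ti}(1/s)\Big)$$

belongs to $\mathcal K$, with $|1-K_2(i\omega)|=\min(|\omega|,1)$ and $w_0=2/\pi$. This gain curve is Bode's semi-infinite constant slope characteristic [1]. We have $\Delta_2=1$, and (3.2) gives $\nu=\frac2\pi-\frac2{3\pi}=\frac4{3\pi}$.

*Part 3.* For $K\in\mathcal K$, the function $R=(1+s)(1-(1+s)K)/s$ is analytic in $\mathbb H$ and continuous on the closure, including $\infty$. Moreover,

$$K=\frac1{1+s}-\frac{sR}{(1+s)^2},\qquad Q=\frac1{1+s}+\frac R{(1+s)^2}.$$

By Fejér's theorem, $R$ is a uniform limit of real polynomials in $(1-s)/(1+s)$. Substituting these for $R$ gives strictly proper rational functions that equal $1$ at $0$ and have their only pole at $-1$. They are transfer functions of filters, and their values of $\nu,\Delta_1,\Delta_2$ converge to those of $K$.

Finally, replacing $K(s)$ by $K(\lambda s)$ with $\lambda>0$ multiplies both lags by $\lambda$ and divides $\nu$ by $\lambda$. ∎

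Order two already gives most of the improvement. For $K(s)=(s+3)/(2s^2+4s+3)$ one has

$$|Q(i\omega)|^2=\frac{9+4\omega^2}{9+4\omega^2+4\omega^4},\qquad \Delta_2=1,\qquad \nu=\frac7{16}=0.4375.$$

## 4. Convergence analysis

Put $\bar Y(x)=-A^{-1}b\,\nabla F(x)^T$, so that $\bar Y(x)^Tc=\nabla F(x)$. Interpolate $(x^k,Y^k)$ linearly between the times $t_k$. A *limit trajectory* is a locally uniform limit, defined on all of $R$, of shifts of this path by times tending to infinity.

Lemmas 5 and 6 adapt standard arguments from [4], [8] and [11].

**LEMMA 5.** *Assume (A1) and (A3). Then $\{Y^k\}$ is bounded, and $x^k\to x$ implies $Y^k\to\bar Y(x)$. Every sequence of shifts tending to infinity has a subsequence that gives a limit trajectory. On each limit trajectory, with $z=Y^Tc$,*

$$x(t)\in X,\qquad\dot x=d(x,z),\qquad\dot Y=AY+b\,\nabla F(x)^T,\qquad\langle z+\dot x,\dot x\rangle\le0. \tag{4.1}$$

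*Proof.* Let $\Xi^0=0$ and $\Xi^{k+1}=(I+\tau_kA)\Xi^k+\tau_kb(r^k)^T$. Choose a norm and $\sigma>0$ such that $\|I+\tau A\|\le e^{-\sigma\tau}$ for small $\tau$. With $B_l=\sum_{i=k}^{l-1}\tau_ib(r^i)^T$ we have

$$\Xi^{l+1}-B_{l+1}=(I+\tau_lA)(\Xi^l-B_l)+\tau_lAB_l .$$

By (A3), $\|\Xi^l\|\le e^{-\sigma(t_l-t_k)}\|\Xi^k\|+o(1)$, uniformly for $0\le t_l-t_k\le T$. So $\Xi^k\to0$. The difference $Y^k-\Xi^k$ obeys the same stable recursion with the bounded input $\nabla F(x^k)$. This proves both assertions about $Y^k$.

By (A1), the points that satisfy the linearized inequalities strictly are dense in $D(x)$. Each of them can be corrected slightly to satisfy the linearized equations at nearby $x$. So $D$ is lower semicontinuous, and it has a closed graph. Hence the projection $d(x,z)$ of $-z$ on $D(x)$ is continuous, and $\{d^k\}$ is bounded.

Uniform continuity of the gradients on bounded sets now gives

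$$V(x^k+\tau_kd^k)\le(1-\tau_k)V(x^k)+o(\tau_k). \tag{4.2}$$

Therefore all steps in (2.2) are eventually accepted, and $V(x^k)\to0$.

The interpolation of $(x^k,Y^k-\Xi^k)$ is bounded and Lipschitz. The Arzelà–Ascoli theorem provides the limits, and the recursions pass to the differential equations in (4.1). The last inequality in (4.1) holds because $0\in D(x)$ for $x\in X$. ∎

**LEMMA 6.** *Assume (A1)–(A3). Let $W(x,Y)$ be continuous, with $W(x,\bar Y(x))=F(x)$ for $x\in X^*$. Suppose that for some $\gamma>0$, along every limit trajectory, $W$ is locally Lipschitz and $\dot W\le-\gamma|\dot x|^2$ almost everywhere. Then 1°–3° hold.*

*Proof.* Suppose $W$ is constant on a limit trajectory for $t\le0$. Then $x$ is constant there, and boundedness of $Y$ forces $Y=\bar Y(x)$. So $d(x,\nabla F(x))=0$, which means that $x\in X^*$ and $W=F(x)$.

Suppose now that $W$ does not converge along the interpolated path. By (A2) we can choose $v'<v$ strictly between its lower and upper limits, with $v\notin F(X^*)$. There are intervals $[s_j',s_j]$ with $s_j'\to\infty$ on which $W\le v$, with the values $v'$ and $v$ at the left and right ends. Their lengths tend to infinity, because $W$ cannot increase on a limit trajectory.

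Shifting by $s_j$ gives a limit trajectory with $W(t)\le v=W(0)$ for $t\le0$. Then $W$ is constant for $t\le0$, and so $v\in F(X^*)$, a contradiction.

Thus $W$ converges. Every limit trajectory is then a point $(x,\bar Y(x))$ with $x\in X^*$ and $F(x)=\lim W$. This gives 1°–3°. ∎

To find $W$ we use the strict form of the Kalman–Yakubovich–Popov lemma [10, Theorem 1], which needs no controllability.

**THEOREM 1.** *Consider a real system $\dot E=\mathcal AE+\mathcal Bu$ in which $\mathcal A$ has no eigenvalue on the imaginary axis. Let $q(E,u)$ be a real quadratic form, extended to a Hermitian one. Suppose that for some $\varepsilon>0$*
$$q\big((i\omega I-\mathcal A)^{-1}\mathcal Bu,\,u\big)\le-\varepsilon|u|^2$$
*for all real $\omega$ and complex $u$. Then there is a real quadratic form $P$ such that $P'(E)(\mathcal AE+\mathcal Bu)+q(E,u)\le0$ for all real $E,u$.*

**LEMMA 7.**

(a) *A filter with $L\Delta_1<1$ is convergent on $\mathcal P_1(L)$.*

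(b) *A filter with $L\Delta_2<1$ is convergent on $\mathcal P_2(L)$.*

(c) *The filter (1.2) with $a>L$ is convergent on $\mathcal P_3(L)$.*

*Proof.* On a limit trajectory put $p=\nabla F(x)$, $E=Y-\bar Y(x)$ and $e=p-z$. In each case $p$ is Lipschitz in $t$, and (4.1) gives

$$\dot E=AE+A^{-1}b\,\dot p^T,\qquad e=-E^Tc,\qquad \frac d{dt}F(x)\le\langle e,\dot x\rangle-|\dot x|^2. \tag{4.3}$$

The transfer function from $\dot p$ to $e$ is $-c^T(sI-A)^{-1}A^{-1}b=Q(s)$.

(a) Let $H=\nabla^2F$ and take the input $u=\dot x$, so that $\dot p=Hu$. Choose $0<\gamma<1-L\Delta_1$ and put $q=\langle e,u\rangle-(1-\gamma)|u|^2$. At frequency $\omega$ this form equals

$$\varrho(\omega)\,u^*Hu-(1-\gamma)|u|^2\le(L\Delta_1-1+\gamma)|u|^2,$$

so Theorem 1 applies. By (4.3), $W=F+P(E)$ satisfies $\dot W\le-\gamma|\dot x|^2$.

(b) Take the input $u=\dot p$. Since $x(t)\in X$, we have $|u|\le L|\dot x|$. Choose $\Delta_2<\Gamma<1/L$ and apply Theorem 1 to $q=\frac12(|e|^2-\Gamma^2|u|^2)$. For $W=F+P(E)$ we obtain

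$$\dot W\le\langle e,\dot x\rangle-|\dot x|^2-\tfrac12|e|^2+\tfrac12\Gamma^2L^2|\dot x|^2\le-\tfrac12(1-\Gamma^2L^2)|\dot x|^2 .$$

(c) We use the function $W=F-\eta/a$, known from the case of a convex feasible set [12]. On a limit trajectory, $z(t)=\int_0^\infty ae^{-as}p(t-s)\,ds$ lies in $Z_\kappa$. By [11, Lemmas 1 and 2], $\eta$ is locally Lipschitz and, with $d=\dot x$,

$$\dot\eta\ge\langle d,\dot z\rangle-\langle z+d,d\rangle-C_\delta|d|^2\ge a\langle d,p-z\rangle-L|d|^2 .$$

Hence $\dot W\le\langle z,d\rangle+(L/a)|d|^2\le-(1-L/a)|d|^2$.

In all three cases Lemma 6 applies. ∎

## 5. Divergence analysis

For $\alpha>0$, $\beta<\alpha$ and $B>0$, consider the following problem in $R^2$:

$$\text{minimize }\ \frac\alpha2x_1^2+Bx_2\quad\text{subject to}\quad h(x)=\frac\beta2x_1^2+Bx_2=0,\qquad-1\le x_1\le1. \tag{5.1}$$

On the feasible set the objective equals $(\alpha-\beta)x_1^2/2$. The origin is therefore the global minimizer and the only Kuhn–Tucker point. Each $D(x)$ is a segment parametrized by $d_1\in[-1-x_1,\,1-x_1]$. Assumptions (A1), (A2) and (A4) hold, with $C_0=\alpha$, $C^h=|\beta|$ and $C_i^g=0$.

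The multiplier of the linearized equation satisfies

$$z_2+d_2+\mu B=0,\qquad Bd_2=-h(x)-\beta x_1d_1. \tag{5.2}$$

In the definition of $C_\delta$ we have $|z_2-B|\le\delta$, while $h$, $x_1$ and $d_1$ are bounded independently of $B$. So $\mu\to-1$ uniformly as $B\to\infty$, and

$$C_\delta\to|\beta|\quad\text{as }B\to\infty. \tag{5.3}$$

The next proof is a stable manifold argument of the kind used for saddle points in [9]. Here the repelling point is the global minimizer.

**LEMMA 8.** *Let $s-\beta+\alpha K(s)$ have a zero $s_0\in\mathbb H$. Fix any sequences $\{\tau_k\}$, $\{r^k\}$ satisfying (A3), with $\tau_k\ne1$ and $\det(I+\tau_kA)\ne0$ for all $k$. Then, for problem (5.1), assertion 1° fails for Lebesgue almost every $(x^0,Y^0)$.*

*Proof.* Write $y=(x,Y)$ and $y^*=(0,\bar Y(0))$, and let $G_k$ be the map $y^k\mapsto y^{k+1}$. If 1° holds, then $y^k\to y^*$ by Lemma 5.

*Part 1.* Near $y^*$ the bounds are inactive in the subproblem, and $d$ is smooth, with $d_1=-z_1-\mu\beta x_1$. At $y^*$ we have $d=0$ and $\mu=-1$. Let $Y_1,Y_2$ be the columns of $Y-\bar Y(0)$. By (5.2), the linearization of the differential equations in (4.1) is

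$$\dot x_1=\beta x_1-c^TY_1,\qquad\dot Y_1=AY_1+\alpha bx_1,\qquad\dot x_2=-x_2,\qquad\dot Y_2=AY_2 .$$

Its matrix $M$ has the eigenvalue $s_0$, with eigenvector $x_1=1$, $Y_1=\alpha(s_0I-A)^{-1}b$, $x_2=0$, $Y_2=0$.

By (A3), $\tau_k\to0$ and $\tau_kr^k\to0$. Hence $G_k$ is smooth near $y^*$ for large $k$, and

$$G_k'(y)=I+\tau_k(M+o(1))\quad\text{as }y\to y^*,\ k\to\infty. \tag{5.4}$$

*Part 2.* Choose $\sigma\in(0,\operatorname{Re}s_0)$ that is not the real part of an eigenvalue of $M$. Take the difference of Liapunov forms on the unstable and stable subspaces of $M-\sigma I$. This gives a quadratic form $U$ with $U'(u)(M-\sigma I)u\ge|u|^2$ for all $u$, and $U(u_0)>0$ for some $u_0$.

By (5.4), there are a closed ball $\mathcal N$ around $y^*$ and an index $k_0$ such that

$$U\big(G_k(y)-G_k(y')\big)\ge(1+2\sigma\tau_k)\,U(y-y'),\qquad y,y'\in\mathcal N,\ k\ge k_0 .$$

For $j\ge k_0$, let $S_j$ be the closed set of states at step $j$ from which the run stays in $\mathcal N$. Since $\sum\tau_k=\infty$, any $y,y'\in S_j$ must satisfy $U(y-y')\le0$. So $S_j$ meets each line parallel to $u_0$ at most once, and it has measure zero.

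*Part 3.* A run that converges to $y^*$ has $y^j\in S_j$ for some $j$. It remains to show that preimages of null sets under each $G_k$ are null.

The update (2.1) is an affine bijection of the state space. The update (2.2) leaves $Y$ fixed, and agrees at each point with one of four analytic maps:

- If the step is rejected, the map is the identity.
- If one of the two bounds is active, then $d_1=\pm1-x_1$ and $d_2$ is given by (5.2). The Jacobian determinant is $(1-\tau_k)^2$.
- If neither bound is active, then $d=-z-\mu\nabla h$ with $\mu=(h-\langle z,\nabla h\rangle)/|\nabla h|^2$. The determinant at $x=0$, $z=0$ is $1-\tau_k$.

Each of these maps has an analytic Jacobian determinant that is not identically zero. It is therefore a local diffeomorphism outside a null set, and its preimages of null sets are null. ∎

By Fubini's theorem, Lemma 8 extends to random noise that does not depend on the run. For example, take $\tau_k=1/(k+k_0)$ with large $k_0$, and independent identically distributed $r^k$ with zero mean and finite variance. Then for almost every initial state the method fails wp1.

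The second example shows that the condition in Lemma 7(b) is exact, apart from the case of equality.

**LEMMA 9.** *A filter with $L\Delta_2>1$ is not convergent on $\mathcal P_2(L)$.*

*Proof.* *Part 1: the feasible set.* Since $K$ is rational and nonconstant, we can choose $\omega>0$ with

$$L|1-K(i\omega)|>\omega,\qquad K(i\omega)\ne0,\qquad K(2i\omega)\notin\{0,1\}.$$

Identify $R^4$ with $\mathbb C^2$, so that $\langle x,y\rangle=\operatorname{Re}(x_1\bar y_1+x_2\bar y_2)$. For an integer $N>\kappa$ impose the constraints

$$x_1-(x_2/\sqrt N)^N=0,\qquad|x_2|^2-N=0 .$$

These are three real equations. They satisfy (A1), because $x_2\ne0$ on $X_\kappa$. The feasible set is the simple closed curve

$$\chi(t)=\big(e^{i\omega t},\ \sqrt N e^{i\omega t/N}\big),\qquad|\dot\chi|^2=\omega^2(1+1/N).$$

*Part 2: the objective.* For $\zeta\in\mathbb C$ and $\varepsilon>0$ put

$$p(t)=\Big(\zeta\chi_1+\varepsilon\big(1+\chi_1^2/K(2i\omega)\big),\ -\zeta\chi_2\Big).$$

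The periodic response of the continuous-time filter to the input $p$ is

$$\hat z(t)=\Big(\zeta K(i\omega)\chi_1+\varepsilon(1+\chi_1^2),\ -\zeta K(i\omega/N)\chi_2\Big).$$

Direct calculation gives

$$\langle\hat z,\dot\chi\rangle=\omega\operatorname{Im}\big[\zeta\,(K(i\omega)-K(i\omega/N))\big],$$

$$\langle\hat z,\ddot\chi\rangle=-\omega^2\operatorname{Re}\big[\zeta\,(K(i\omega)-K(i\omega/N)/N)\big]+O(\varepsilon). \tag{5.5}$$

For large $N$ the equation

$$\langle\hat z,\dot\chi\rangle=-|\dot\chi|^2 \tag{5.6}$$

defines a line in the $\zeta$-plane. Its distance from the origin is positive and tends to $\omega/|1-K(i\omega)|<L$. For large $N$ the first term of (5.5) vanishes only on a line through the origin. We can therefore fix $N$ and $\zeta$ such that $|\zeta|<L$, (5.6) holds, and that term is nonzero.

Now fix $\varepsilon$ so small that $\langle\hat z,\ddot\chi\rangle$ never vanishes and $|\zeta|+2\varepsilon/|K(2i\omega)|\le L$. Then $|p(t)-p(t')|\le L|\chi(t)-\chi(t')|$ for all $t,t'$. Moreover,

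$$\langle p,\dot\chi\rangle=\varepsilon\omega\operatorname{Im}\big[(1/K(2i\omega)-1)e^{i\omega t}\big]$$

is a nonzero sinusoid. Let $f$ be a primitive of it, and let $\theta=\theta(x)=(N/\omega)\arg x_2$, which is defined modulo the period of $\chi$. Near $X$ put

$$F(x)=f(\theta)+\langle p(\theta),x-\chi(\theta)\rangle,$$

and extend $F$ to $R^4$ by a smooth cutoff. Then $\nabla F(\chi(t))=p(t)$, and $X^*$ is the finite set on which $f'=0$. The problem belongs to $\mathcal P_2(L)$.

*Part 3: the run.* Let $\tau_k=1/(k+k_0)$. Feed the filter with $\xi^k=p(t_k)$, starting from its periodic state at time $0$. The deviation of $Y^k$ from the periodic state obeys a stable recursion with forcing $O(\tau_k^2)$. Hence $z^{k+1}-\hat z(t_k)$ tends to zero and is uniformly $O(1/k_0)$.

Start from $x^0=\chi(\psi_0)$. The constraints are smooth, so (4.2) holds with remainder $O(\tau_k^2)$, uniformly in $\psi_0$. For large $k_0$ all steps are accepted. The violation $V(x^k)$ also tends to zero and is uniformly $O(1/k_0)$.

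Follow a continuous branch of $\theta$ along the run, starting from $\psi_0$, and put $\psi_k=\theta(x^k)-t_k$. We have

$$|x^k-\chi(\theta(x^k))|=O(V(x^k)),\qquad\langle\nabla\theta,\dot\chi\rangle=1,\qquad d(\chi,z)=-\frac{\langle z,\dot\chi\rangle}{|\dot\chi|^2}\,\dot\chi .$$

Since $d$ is smooth, it follows that

$$\psi_{k+1}=\psi_k+\tau_k\Big(-\frac{\langle\hat z(t_k),\dot\chi(t_k+\psi_k)\rangle}{|\dot\chi|^2}-1+\epsilon_k\Big),$$

where $\epsilon_k\to0$ and $\epsilon_k=O(1/k_0)$ uniformly.

By (5.6) and the nonvanishing of $\langle\hat z,\ddot\chi\rangle$, there are constants $\rho,c_1,c_2>0$ such that, whenever $|\psi_k|\le\rho$,

$$\psi_{k+1}=(1+\tau_k\phi_k)\psi_k+\tau_k\epsilon_k,\qquad c_1\le|\phi_k|\le c_2 .$$

All the $\phi_k$ have the sign of $-\langle\hat z,\ddot\chi\rangle$. Take $k_0$ so large that $c_2\tau_k\le1$ and $|\epsilon_k|<c_1\rho$.

If the sign is negative, the run with $\psi_0=0$ stays in $[-\rho,\rho]$, and $\psi_k\to0$.

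If the sign is positive, a run that reaches an end of $[-\rho,\rho]$ leaves through that end at the next step. Each $\psi_k$ is continuous in $\psi_0$. So the values $\psi_0\in[-\rho,\rho]$ with first exit to the left, and those with first exit to the right, form disjoint nonempty relatively open sets. By connectedness, some run never exits. For that run $c_1|\psi_j|\le\sup_{k\ge j}|\epsilon_k|$ for all $j$, since otherwise $|\psi_k|$ would grow until it exits. Again $\psi_k\to0$.

In both cases $x^k-\chi(t_k)\to0$. Hence the errors $r^k=p(t_k)-\nabla F(x^k)$ tend to zero, and (A3) holds. Every point of $X$ is an accumulation point of $\{x^k\}$, so 1° fails. ∎

The main result follows by combining the lemmas.

**THEOREM 2.** *For $L>0$, let $\nu_j(L)$ be the infimum of the noise gains of the filters that are convergent on $\mathcal P_j(L)$. Then*

$$\nu_1(L)=\frac{\pi^2}{24}L,\qquad\nu_2(L)=\frac4{3\pi}L,\qquad\nu_3(L)=\frac12L .$$

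*For $j=1$ and $j=3$, every filter with $\nu<\nu_j(L)$ fails on a problem (5.1) in $\mathcal P_j(L)$ from almost every initial state, in the sense of Lemma 8.*

*Proof.* The upper bounds for $j=1,2$ follow from Lemmas 4 and 7, on letting $\Delta\uparrow1/L$ and $\varepsilon\downarrow0$. For $j=3$ use Lemma 7(c) with $a\downarrow L$.

If $\nu<\pi^2L/24$, take $\alpha=L$, take $\beta$ from Lemma 1, and apply Lemma 8.

If $\nu<4L/(3\pi)$, then $L\Delta_2>1$ by Lemma 2, and Lemma 9 applies.

If $\nu<L/2$, choose $\beta\in(2\nu,L)$ and take $\alpha$ from Lemma 3. By (5.3), problem (5.1) lies in $\mathcal P_3(L)$ for large $B$, and Lemma 8 applies. ∎

**COROLLARY.** *Consider only problems that satisfy (A1), (A2) and (A4), as in [11]. The infimum of the noise gains of convergent filters*

(a) *equals $\pi^2L/24$ on the problems with quadratic $F$ and $C_0\le L$;*

(b) *lies between $\pi^2L/24$ and $4L/(3\pi)$ on the problems with $C_0\le L$;*

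(c) *lies between $\frac8{27}\min(L,L')$ and $\min\big(\frac4{3\pi}L,\frac12L'\big)$ on the problems with $C_0\le L$ and $C_\delta\le L'$.*

*Proof.* Problem (5.1) satisfies (A4), so only the lower bound in (c) needs an argument. Let $\alpha=\min(L,L')$ and $\nu<8\alpha/27$. Then $K(\alpha/3)^2\le3\nu/(2\alpha)<4/9$. For $\beta<\alpha$ close to $\alpha$, the function $s-\beta+\alpha K(s)$ is negative at $s=\alpha/3$ and positive for large $s$. Now use (5.3) and Lemma 8. ∎

For comparison, take the filter (1.2) with $a<\beta<L$. The zeros of $s-\beta+LK(s)$ solve $s^2+(a-\beta)s+a(L-\beta)=0$ and lie in $\mathbb H$. By Lemmas 7 and 8, the infimum over first-order filters is therefore $L/2$ in all three classes.

## 6. Conclusions

The restriction on averaging in [11] cannot be removed by choosing a better time-invariant filter. Suppose that only the curvature $L$ of the objective is known and convergence is to be guaranteed. Then the effective number of averaged samples at stepsize $\tau$ is asymptotically at most $24/(\pi^2L\tau)$, against $2/(L\tau)$ for first-order averaging. If only the curvature of the constraints is known, first-order averaging is already optimal.

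The noise gain describes the noise passed to the averaged gradient; we make no claim about the variance of the iterates. Three questions remain open:

1. For general objectives with a globally Lipschitz gradient, the bounds in part (b) of the corollary differ by about 3.2%. The example of Lemma 9 does not close this gap, because it violates (A4) and controls $\nabla F$ only on $X$.
2. We do not know whether the constant $4/(3\pi)$ remains sharp when the errors must be independent and have zero mean.
3. Filters whose coefficients vary in time, including the free gain sequences suggested at the end of [11], are not covered by our lower bounds.
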